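# On the Convergence of an Enumerative Method for the Inverse Eigenvalue Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the convergence theorem of Brás, Júdice, and Sherali for their enumerative method for the Inverse Eigenvalue Complementarity Problem with bounded matrix entries. The proof consists of one estimate at each node and a telescoping sum. The stopping tolerances may be zero, but the two constants that protect the branching rule from division by zero must remain positive. This condition cannot simply be dropped. Read literally, the original statement sets these constants to zero as well, and an example of order two shows that it then fails for a permitted choice of stationary points and ties.

**Keywords** Inverse Eigenvalue Problems · Complementarity Problems · Branch-and-Bound · Global Optimization

**Mathematics Subject Classification** 65F18 · 90C26 · 90C33

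## 1 Introduction

In the Eigenvalue Complementarity Problem, studied by Seeger [1], the eigenvalue equation is replaced by a complementarity condition between two non-negative vectors. The Inverse Eigenvalue Complementarity Problem (IECP) asks for a matrix with prescribed complementary eigenvalues. It is due to Gajardo and Seeger [2], who also proposed locally convergent Newton methods for it [3].

Brás, Júdice, and Sherali [4] treated the IECP by global optimization, following earlier enumerative methods for the direct problem [5, 6]. Their main result [4, Theorem 3.1] states that their algorithm, run with zero tolerances, either stops with a correct answer or generates an infinite tree. In the latter case, every accumulation point along an infinite branch solves the IECP.

The only proof known to us is the original one, which follows the pattern of Sherali and Tuncbilek [7]. It extracts a subsequence on which the iterates and their bounds converge, and a further subsequence on which a single variable is always selected. It then passes to the limit in the constraints and transfers the conclusion to the other variables.

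In this paper, we replace that argument by two observations. All violations at a node are bounded by a constant times the length of the interval that is split. Along any branch, these lengths have a finite sum. Hence the violations tend to zero along the whole branch, and no nested subsequences, limiting intervals, or distinguished variable are needed.

The ingredients are classical. The product constraints are those of McCormick [8] and Al-Khayyal and Falk [9], and their error is well known to be controlled by the interval length. The idea that not every interval has to shrink is familiar from rectangular branch-and-bound methods [10], and summing the decreases of a bounded quantity is a standard device. The formulations and the algorithm come from [4], but no result of [4] is used.

One qualification is necessary. In [4], the same two numbers serve as stopping tolerances and as safeguards in the denominators of the branching rule. We prove the full conclusion with zero stopping tolerances and arbitrary positive safeguards. We do not prove the literal version, in which the safeguards also vanish, because we show that it is false. This issue is separate from the oversight in [7] recently pointed out in [11].

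Section 2 recalls the two formulations, and Section 3 contains the algorithm and the convergence proof. The counterexample, on which that proof does not depend, is given in Section 4. Section 5 concludes.

## 2 Two Nonlinear Programming Formulations

Let $\mathbb N_n:=\{1,\dots,n\}$, and let $e$ be the vector of ones. Throughout, $i,j\in\mathbb N_n$ and $k\in\mathbb N_p$. Given real numbers $\lambda_1,\dots,\lambda_p$, we seek $A=[a_{ij}]\in\mathbb R^{n\times n}$ and $x^k,w^k\in\mathbb R^n$ such that, for all $k$,

$$\text{IECP:}\qquad w^k=Ax^k-\lambda_kx^k,\quad x^k\ge0,\quad w^k\ge0,\quad \langle x^k,w^k\rangle=0,\quad \langle e,x^k\rangle=1 .$$

A stationary point of a program means a Karush–Kuhn–Tucker point. All constraints below are linear. A feasible point is therefore stationary if and only if the derivative of the objective toward every feasible point is non-negative.

The first formulation, $\mathrm{NLP}_1$, minimizes $\sum_k g_k$ subject to $x^k\ge0$, $w^k\ge0$, and $\langle e,x^k\rangle=1$, where

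$$g_k:=\|w^k+\lambda_kx^k-Ax^k\|^2+\langle x^k,w^k\rangle .$$

The following result [4, Theorem 2.1] is not needed later, but it also has a short proof.

**Theorem 2.1** *At a stationary point of $\mathrm{NLP}_1$, the multiplier $\gamma_k$ of the constraint $\langle e,x^k\rangle=1$ equals $2g_k$. Hence the point solves the IECP exactly when all the $\gamma_k$ vanish.*

*Proof:* Stationarity and complementary slackness give $\langle x^k,\nabla_{x^k}g_k\rangle=\gamma_k$ and $\langle w^k,\nabla_{w^k}g_k\rangle=0$. Since $g_k$ is homogeneous of degree two in $(x^k,w^k)$, Euler's identity shows that these two numbers add up to $2g_k$. Both terms of $g_k$ are non-negative on the feasible set, so the second assertion follows. □

For the second formulation, fix bounds $\theta_1\le\theta_2$ on the entries of $A$, and let the variable $y_{ij}^k$ stand for $a_{ij}x_j^k$. Given intervals $[l_j^k,u_j^k]\subseteq[0,1]$, the program $\mathrm{NLP}_2$ minimizes

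$$f_2:=\sum_{i,j,k}(y_{ij}^k-a_{ij}x_j^k)^2+\sum_k\langle x^k,w^k\rangle$$

subject to the following constraints, for all $i,j,k$:

$$\sum_j y_{ij}^k-\lambda_kx_i^k=w_i^k\ge0,\qquad \langle e,x^k\rangle=1,\tag{1}$$

$$l_j^k\le x_j^k\le u_j^k,\qquad \theta_1\le a_{ij}\le\theta_2,\tag{2}$$

$$l_j^k(a_{ij}-\theta_1)\le y_{ij}^k-\theta_1x_j^k\le u_j^k(a_{ij}-\theta_1),\tag{3}$$

$$l_j^k(\theta_2-a_{ij})\le \theta_2x_j^k-y_{ij}^k\le u_j^k(\theta_2-a_{ij}),\tag{4}$$

$$w_j^k=0\quad\text{if } l_j^k>0.\tag{5}$$

In [4], condition (5) is imposed by a logical test within the algorithm. The feasible set is compact, so a stationary point exists whenever the program is feasible. Note that every solution of the IECP satisfying (2) becomes feasible on setting $y_{ij}^k=a_{ij}x_j^k$.

## 3 Convergence of the Enumerative Method

The discrepancies of a pair $(j,k)$, and their maxima, are

$$\xi_j^{1k}:=\sum_i|y_{ij}^k-a_{ij}x_j^k|,\qquad \xi_j^{2k}:=x_j^kw_j^k,\qquad Q_r:=\max_{j,k}\xi_j^{rk}\quad(r=1,2).$$

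A point satisfying (1), $x\ge0$, and $Q_1=Q_2=0$ solves the IECP. Each node of the enumeration tree carries its own intervals, and hence its own program $\mathrm{NLP}_2$.

**Enumerative Algorithm**

**Step 0.** Choose tolerances $\epsilon,\epsilon_1,\epsilon_2\ge0$ and safeguards $\eta_1,\eta_2\ge0$. Create the root, with all intervals equal to $[0,1]$, and set $\mathcal L=\emptyset$.

**Step 1.** Discard each newly created node whose program is infeasible. At each remaining new node, compute a stationary point. Stop with this point if $f_2\le\epsilon$, and otherwise add the node to $\mathcal L$.

**Step 2.** If $\mathcal L=\emptyset$, stop and report that there is no solution. Otherwise, remove from $\mathcal L$ a node with the least computed value of $f_2$. Stop with its stationary point if $Q_1\le\epsilon_1$ and $Q_2\le\epsilon_2$ there.

**Step 3.** Select any pair $(j,k)$ that maximizes the score

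$$\sigma_j^k:=\frac{\xi_j^{1k}}{\max\{Q_1,\eta_1\}}+\frac{\xi_j^{2k}}{\max\{Q_2,\eta_2\}}.\tag{6}$$

Split $[l_j^k,u_j^k]$ at the computed value of $x_j^k$ if each part then has at least one tenth of the length, and at the midpoint otherwise. Create the two corresponding children and go to Step 1.

The method of [4] is the case $\eta_1=\epsilon_1$, $\eta_2=\epsilon_2$. When $\sum_j l_j^k=1$ or $\sum_j u_j^k=1$, it also collapses the intervals of $x^k$ to the only possible value of $x^k$. We allow this operation, with the convention that $l$ and $u$ denote the bounds of a node at its creation. Collapsing loses no solution, preserves (1)–(5), and only shortens intervals, so the proof below covers it.

**Theorem 3.1** *Let $\eta_1,\eta_2>0$ and $\epsilon_1=\epsilon_2=0$. For any choice of stationary points and any resolution of ties, one of the following holds.*

*(i) The algorithm stops, either with a solution of the IECP (within the tolerance $f_2\le\epsilon$, if $\epsilon>0$), or with the correct conclusion that no solution has all matrix entries in $[\theta_1,\theta_2]$.*

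*(ii) The tree is infinite, and along each infinite branch every accumulation point of the computed points solves the IECP.*

*Proof:* Put $\eta:=\min\{\eta_1,\eta_2\}$ and

$$C:=\max\Big\{\eta_1,\ \eta_2,\ |\theta_1|+n(\theta_2-\theta_1)+\max_k|\lambda_k|\Big\}.$$

Consider a feasible point at any node. By (1)–(3), every $w_j^k$ is at most $C$. By (2) and (3), the numbers $y_{ij}^k-\theta_1x_j^k$ and $(a_{ij}-\theta_1)x_j^k$ lie in a common interval of length at most $(\theta_2-\theta_1)(u_j^k-l_j^k)$. By (5), either $w_j^k=0$, or $l_j^k=0$ and $x_j^k\le u_j^k-l_j^k$. Therefore,

$$\xi_j^{rk}\le C(u_j^k-l_j^k),\qquad r=1,2.\tag{7}$$

In particular, both denominators in (6) lie in $[\eta,C]$. If the selected interval has length $\delta$, then applying (7) to the selected pair gives

$$\max\{Q_1,Q_2\}\le C\max_{j,k}\sigma_j^k\le \frac{2C^2}{\eta}\,\delta .$$

The total length of the intervals is $np$ at the root, and it drops by at least $\delta/10$ from a node to either child. Summing over the split nodes of any branch, we obtain

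$$\sum\max\{Q_1,Q_2\}\le\frac{20\,np\,C^2}{\eta}.\tag{8}$$

If the algorithm does not stop, the tree is infinite, and (8) shows that $Q_1,Q_2\to0$ along each infinite branch. By continuity, any accumulation point satisfies (1), $x\ge0$, and $Q_1=Q_2=0$. This is (ii).

If the algorithm stops with a point, then $f_2\le\epsilon$ or $Q_1=Q_2=0$ at that point. Finally, a solution with entries in $[\theta_1,\theta_2]$ is feasible at the root, and whenever it is feasible at a split node it is feasible at a child. So $\mathcal L$ cannot be empty in Step 2 if such a solution exists. This gives (i). □

*Remark 3.1* Estimate (8) does not depend on the stopping tolerances. It therefore also applies to the unmodified method of [4] with $\epsilon_r=\eta_r>0$. There, every split node has $\max\{Q_1,Q_2\}>\eta$. The depth of the tree is thus at most $20npC^2/\eta^2$, and the method terminates finitely.

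*Remark 3.2* The proof uses only the feasibility of the computed points, and it does not use the order in which nodes are selected. It also does not use (4), in agreement with [4, Remark 3.1].

## 4 An Example without Safeguards

Setting $\epsilon_1=\epsilon_2=0$ everywhere in the algorithm of [4] gives $\eta_1=\eta_2=0$. The score (6) is then undefined if $Q_1$ or $Q_2$ vanishes. If both are positive, the best score is at least one, so the selected pair satisfies

$$\min\{Q_1,Q_2\}\le\xi_j^{1k}+\xi_j^{2k}.$$

This controls only the smaller of the two maxima, whereas the step leading to equation (30) of [4] needs both. The next result shows that the conclusion itself can fail.

**Theorem 4.1** *Let $n=2$, $p=4$, and*

$$(\lambda_1,\lambda_2,\lambda_3,\lambda_4)=(1,\ 0.64,\ 0.54,\ 0),\qquad \theta_1=0.54,\qquad\theta_2=1.54 .$$

*Let $\epsilon_1=\epsilon_2=\eta_1=\eta_2=0$ and $0\le\epsilon<0.54$. Adopt any convention for $0/0$, and resolve ties in (6) in favor of the pair $(1,1)$. Then the stationary points can be chosen so that the tree is infinite, although this IECP has no solution, even without bounds on $A$. In particular, some infinite branch has an accumulation point that does not solve the IECP.*

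*Proof:* We first show that there is no solution. A complementary eigenvector of a $2\times2$ matrix is $(1,0)$, or $(0,1)$, or a positive ordinary eigenvector. Four distinct complementary eigenvalues would require both unit vectors, so that $a_{12},a_{21}\ge0$. They would also require two distinct ordinary eigenvalues with positive eigenvectors. Each of these would be at least $\max\{a_{11},a_{22}\}$, while their sum is $a_{11}+a_{22}$. This is impossible.

Now put $b_{ij}:=a_{ij}-0.54\in[0,1]$ and $z_{ij}^k:=y_{ij}^k-0.54\,x_j^k$. The equation for $w$ in (1), and the constraints (3) and (4), become

$$w_i^k=0.54+z_{i1}^k+z_{i2}^k-\lambda_kx_i^k,\tag{9}$$

$$l_j^kb_{ij}\le z_{ij}^k\le u_j^kb_{ij},\qquad l_j^k(1-b_{ij})\le x_j^k-z_{ij}^k\le u_j^k(1-b_{ij}).\tag{10}$$

In particular, $0\le z_{ij}^k\le\min\{b_{ij},x_j^k\}$. Write $f_2=h_1+\dots+h_4$, where

$$h_k:=\sum_{i,j}(z_{ij}^k-b_{ij}x_j^k)^2+\langle x^k,w^k\rangle .$$

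Since $\lambda_4=0$, every feasible point has $h_4\ge\langle x^4,w^4\rangle\ge0.54$. Hence $f_2>\epsilon$ and $Q_2>0$ at all nodes, and the algorithm can stop only by emptying $\mathcal L$.

Call a node *special* if the interval $[l,u]$ of $x_1^1$ satisfies $l<0.6\le u$ and all other intervals are $[0,1]$. The root is special, and no collapsing occurs at a special node. At such a node, put

$$t:=0.54+0.1\,l,\qquad d:=0.1\,(t-l).$$

Then $l<t$, $\ 0.54\le t<0.6$, and $0<d\le0.054$. Consider the point with

$$\bar x^1=(t,1-t),\qquad \bar x^2=(1,0),\qquad \bar x^3=\bar x^4=(0,1),$$

$$\bar b_{11}=0.1,\qquad \bar z_{11}^1=0.1\,l,\qquad \bar z_{11}^2=0.1,$$

and with all other entries of $\bar b$ and $\bar z$ equal to zero. By (9),

$$\bar w^1=(0,\,t-0.46),\quad \bar w^2=(0,\,0.54),\quad \bar w^3=(0.54,\,0),\quad \bar w^4=(0.54,\,0.54).$$

This point is feasible. For $i=j=k=1$, the second condition in (10) reads $0.9\,l\le0.54\le0.9\,u$, and the other conditions are immediate. The only nonzero product residual is $\bar z_{11}^1-\bar b_{11}\bar x_1^1=-d$.

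To prove stationarity, take any feasible point. Let $\Delta$ denote that point minus the barred point, and let $h_k'$ be the derivative of $h_k$ at the barred point in the direction $\Delta$.

For $k=3,4$, we have $h_k'\ge0$, because $h_3$ and $h_4$ attain their lower bounds $0$ and $0.54$ at the barred point.

For $k=2$, let $s\ge0$ be the second component of $x^2$. By (9) and (10), $0\le w_1^2\le\Delta b_{11}+1.64\,s$. Thus

$$\Delta b_{11}\ge-1.64\,s,\qquad h_2'=w_1^2+0.54\,s\ge0.54\,s.\tag{11}$$

For $k=1$, omit the superscript. We have

$$h_1'=-2d\,(\Delta z_{11}-0.1\,\Delta x_1-t\,\Delta b_{11})+t\,w_1+(1-t)\Delta w_2-(t-0.46)\Delta x_1,$$

while (9) and (10) give

$$\Delta w_2\ge\Delta x_1,\qquad \Delta x_1\ge\Delta z_{11}-w_1,\qquad \Delta z_{11}\ge l\,\Delta b_{11}.$$

The number $c:=1.46-2t+0.2\,d$ satisfies $2d<0.26<c<0.4<t$. Applying the three inequalities in turn, we obtain

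$$\begin{aligned}
h_1'&\ge-2d\,\Delta z_{11}+2dt\,\Delta b_{11}+t\,w_1+c\,\Delta x_1\\
&\ge(c-2d)\Delta z_{11}+2dt\,\Delta b_{11}+(t-c)w_1\\
&\ge\kappa\,\Delta b_{11},
\end{aligned}$$

where $\kappa:=(c-2d)l+2dt$ satisfies $0\le\kappa\le ct<0.24$. Together with (11), this yields

$$h_1'+h_2'\ge(0.54-1.64\,\kappa)\,s\ge0 .$$

The barred point is therefore stationary, and we choose it at every special node.

At this point $Q_1=d$ and $Q_2=0.54$, so (6) is well defined. The pairs $(1,1)$ and $(2,4)$ have score one, and all other scores are smaller. Hence $[l,u]$ is split, and one of the two children is again special. It follows that $\mathcal L$ is never empty in Step 2, so the tree is infinite. Being binary, it has an infinite branch. The points computed along that branch are bounded and so have an accumulation point, which cannot be a solution. □

*Remark 4.1* The example uses the freedom, granted in [4], to take any stationary point and any maximizer of the score. We make no claim about whether some particular rule for these choices would ensure convergence without safeguards.

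## 5 Conclusions

With positive safeguards in the branching rule, the convergence of the enumerative method follows from estimate (7) and a telescoping sum of interval lengths. The same argument shows that the discrepancies are summable along every branch, and that the original method with positive tolerances terminates finitely. With zero safeguards, convergence can fail. The hypothesis $\epsilon_1=\epsilon_2=0$ in [4, Theorem 3.1] should therefore be applied to the stopping test only.
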